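\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]

\title{A simple proof that ordered budget games can take exponentially long to converge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In an \emph{ordered budget game}, each resource serves tasks in the order of their arrival until its budget is spent.
Drees, Riechers and Skopalik showed that in some of these games, from a suitable initial state, best responses need exponentially many steps to reach a Nash equilibrium.
We give a simpler proof, in which three binary counters take turns and drive one another.
For every $n$, we obtain a game of polynomial size with $3n$ players and two strategies each, and an initial state from which every sequence of improvement steps to an equilibrium has length at least $2^n-1$.
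Simultaneous moves are allowed, with any tie-breaking rule.
\end{abstract}

\section{Introduction}

A server with limited capacity often favors the jobs that it is already running, so that a newcomer receives only what they leave over.
A customer who moves a job to another server therefore gives up a place in one queue and joins the end of another.
Drees, Riechers and Skopalik \cite{DRS} model this situation by \emph{ordered budget games}.
In these games, a player who changes her strategy never harms the others.
Each profitable change thus raises the social welfare, and a sequence of such changes must end in a Nash equilibrium.

The final theorem of \cite{DRS} says that this may take exponentially long.
More precisely, for every $n$ there are a game with description length polynomial in $n$ and an initial state from which exponentially many best-response steps are needed to reach any equilibrium, even with a constant number of strategies per player.
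This theorem is the subject of the present paper.

\subsubsection*{Related Work}

The proof in \cite{DRS} is the closest earlier work, and we know of no different proof of the theorem.
It builds a binary counter recursively.
The game for $n-1$ is played once, a new player resets it, and an auxiliary player starts it again.
Each step of the recursion adds nine families of resources, several with budgets defined through the equilibrium utilities of the previous game.
The reset has to restore the order of the tasks as well as the strategies, and for this the proof appeals to a fixed-priority rule for simultaneous moves.
Later work on budget games includes the dissertation of Drees \cite{Drees} and the papers \cite{DFRS15,DFRS17} on proportional sharing.

Instances in which all improving sequences from a given start are long have also been studied in local search.
Monien and Tscheuschner \cite{MT} constructed them for Max-Cut on graphs of maximum degree four, and Michel and Scott \cite{MS} found a simpler construction.
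Kaznatcheev and Volgering \cite{KV} obtained them for valued constraints of pathwidth three.
They describe their construction by two opposite flows, one that drives the moves and one that controls who may move, and our game follows this pattern too.
Binary counters are also a standard tool in lower bounds for policy and strategy iteration \cite{Fearnley,Friedmann}.

\subsubsection*{Our Contribution}

We prove the theorem without a recursion, and so without having to reset and restart a subgame.
The players are the bits of three counters, which are incremented in turn.
Every bit obeys the same rule: it waits until the lower bits show a certain pattern, and it chooses its value by comparing the two other counters.
Three kinds of resources implement this rule.
A single invariant settles all questions about the order of the tasks, and what remains is counting modulo $3$.
The argument covers every sequence of improvement steps and every tie-breaking rule.
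It gives the same bound $2^n-1$ as \cite{DRS}, at the price of using $3n$ players instead of $2n-1$.

From \cite{DRS} we keep the encoding of bits by players with two tasks, the resources that a high bit releases to lower bits, and the use of private resources to balance utilities.
Letting a bit move only when the lower bits show a fixed pattern is familiar from the Chinese rings puzzle.
The ingredients we add are the three staggered counters and a \emph{lock}, a resource that a player loses if she moves at the wrong time.
The proof uses no earlier results.

\section{Model}

An \emph{ordered budget game} has finitely many players and resources.
Resource $r$ has a budget $b_r$.
Every player has her own tasks, and her strategies are certain sets of them.
Task $t$ has a demand $t(r)\ge 0$ on each resource $r$.
A \emph{state} consists of a strategy profile and, for each resource, a total order of the tasks.
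A task is \emph{in use} if it belongs to the current strategy of its player.
Such a task $t$ receives
\[
 \min\bigl\{t(r),\ \max\{0,\ b_r-L\}\bigr\}
\]
from $r$, where $L$ is the total demand on $r$ of the tasks in use that precede $t$.\footnote{The case distinction printed in \cite{DRS} omits the demand of $t$ itself. We use the intended reading, under which no resource pays more than its budget, as is required there.}
The utility of a player is the total amount that her tasks in use receive.

When strategies change, the tasks that come into use move to the end of every order.
A player \emph{can improve} if some change of her strategy alone strictly increases her utility.
In an \emph{improvement step}, one or more players each make such a change.
If there are several, a tie-breaking rule orders their new tasks among themselves.
A state in which nobody can improve is a \emph{Nash equilibrium} (NE).

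We only need a special case.
Each player has two tasks, her $0$-task and her $1$-task, and uses exactly one of them.
A strategy profile is then a vector of bits, and every improving change is a best response.
Moreover, each demand $t(r)$ is either $0$ or $b_r$.
In the latter case we call $t$ \emph{connected} to $r$.
Thus \emph{each resource pays its whole budget to the first task in use that is connected to it}.

\section{Convergence Time of Ordered Budget Games}

\begin{theorem}
For every $n\ge1$, there are an ordered budget game $\mathcal{B}_n$ and an initial state from which every sequence of improvement steps that ends in a NE has length at least $2^n-1$, under any tie-breaking rule.
The game has $3n$ players with two strategies each and $\mathcal{O}(n^2)$ resources, and its budgets and demands are integers with $\mathcal{O}(n)$ bits.
\end{theorem}

\begin{proof}
We describe a long sequence of bit flips and a rule for the players.
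We then build a game that implements the rule, and check that the rule forces the players through the sequence.

\medskip\noindent\textbf{The counters.}
The players, also called bits, are the pairs $(i,c)$ with \emph{level} $i\in\{0,\ldots,n-1\}$ and \emph{counter} $c\in\mathbb{Z}_3$.
An integer that names a counter is read modulo $3$.
In particular, $c-2^i$, $c$ and $c+2^i$ are the three different counters.
In a profile $x$, counter $c$ shows the number $\sum_i 2^i x_{i,c}$.

For $j\in\mathbb{Z}$, let $v_j\in\{0,\ldots,2^n-1\}$ be the solution of $3v_j\equiv j \pmod{2^n}$.
Let $x^j$ be the profile in which the counters $j-2$, $j-1$, $j$ show $v_{j-2}$, $v_{j-1}$, $v_j$.
For example, if $n=3$, the counters $0,1,2$ show
\[
 (0,2,5),\ (0,3,5),\ (0,3,6),\ (1,3,6),\ (1,4,6),\ (1,4,7),\ (2,4,7)
\]
in $x^0,\ldots,x^6$.
Since $v_j\equiv v_{j-3}+1 \pmod{2^n}$, passing from $x^{j-1}$ to $x^j$ increments counter $j$ modulo $2^n$.
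We call this \emph{round $j$} and carry out its flips from the lowest level upwards.
The numbers $v_j$ and $j$ are divisible by the same powers of two up to $2^n$.
Therefore
\begin{equation}\label{eq:flip}
 \text{round $j$ flips $(i,j)$ iff $2^i\mid j$, and then sets it to $(j/2^i) \bmod 2$.}
\end{equation}

Call level $i$ \emph{open for $c$} if it contains exactly one $1$, and this $1$ is in counter $c-2^i$.
By \eqref{eq:flip}, three consecutive flips on level $i$ take place in counters of the form $c-2^{i+1}$, $c-2^i$, $c$, and they write either $0,1,0$ or $1,0,1$.
So at every moment of the rounds,
\begin{equation}\label{eq:open}
 \text{level $i$ is open for $c$ iff its latest flip set $(i,c)$ to $0$.}
\end{equation}

\medskip\noindent\textbf{The rule.}
Player $(i,c)$ is \emph{free} if all levels below $i$ are open for $c$.
Define
\[
 h_{i,c}=\sum_{k>i}2^k x_{k,c}
 \qquad\text{and}\qquad
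 d_{i,c}=h_{i,c-2^i}-h_{i,c+2^i}+\gamma_{i,c},
\]
with integer constants $\gamma_{i,c}$ to be fixed in a moment.
Player $(i,c)$ is \emph{unhappy} if she plays $0$ and $d_{i,c}>0$, or if she plays $1$ and $d_{i,c}<0$.
The rule will be that a player can improve iff she is free and unhappy.

For $0\le j<2^n$, let $m$ be the largest multiple of $2^{i+1}$ with $m\le j$.
We claim that in $x^j$,
\begin{equation}\label{eq:sign}
 d_{i,c}=\begin{cases} 2^i & \text{if } c\equiv m+2^i \pmod 3,\\ -2^i & \text{otherwise.}\end{cases}
\end{equation}
We choose the $\gamma_{i,c}$ so that this holds for $j=0$.
Now let $0<j<2^n$, so that round $j$ causes no overflow.
If $2^{i+1}\nmid j$, the round changes neither $m$ nor any bit above level $i$.
Otherwise, it increases $h_{i,j}$ by $2^{i+1}$.
This lowers $d_{i,j-2^i}$, the previously positive value, to $-2^i$ and raises $d_{i,j+2^i}$ to $2^i$.
So \eqref{eq:sign} follows by induction.

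If round $j$ flips $(i,j)$, then either $j=m$ and the new bit is $0$, or $j=m+2^i$ and the new bit is $1$.
As $d_{i,j}$ does not depend on counter $j$, it has the value \eqref{eq:sign} throughout the round.
Hence, for $0\le j<2^n$,
\begin{equation}\label{eq:want}
 \text{within round $j$, a bit that flips is unhappy before its flip and not after.}
\end{equation}

\medskip\noindent\textbf{The game.}
The \emph{blockers} of player $q=(k,c)$ are, for all $i<k$, the $0$-task of $(i,c-2^i)$ and the $1$-tasks of $(i,c)$ and $(i,c+2^i)$.
Thus $q$ is free iff none of her blockers is in use.
For every player $q=(k,c)$, the game $\mathcal{B}_n$ has one lock, one reward for each of her $2k$ blockers outside counter $c$, and two private resources.
\begin{center}
\begin{tabular}{l|c|l}
 Resource & Budget & Connected tasks\\ \hline
 lock & $M$ & both tasks of $q$ and all her blockers\\
 reward for blocker $t$ & $2^k$ & the $0$-task of $q$ and $t$\\
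 private resource $a\in\{0,1\}$ & $\beta_{q,a}$ & the $a$-task of $q$
\end{tabular}
\end{center}
Here $\beta_{q,0},\beta_{q,1}$ are the smallest positive integers with $\beta_{q,1}-\beta_{q,0}=\gamma_{k,c}+2k\cdot2^k$, and $M$ is one more than the total budget of all rewards and private resources in the game.
Since $|\gamma_{k,c}|\le 2^{n+1}$, the game has the size stated in the theorem.

Call a state \emph{regular} if, on every resource, the current task of each player precedes all her blockers that are in use.
The initial state has profile $x^0$ and orders the tasks by decreasing level, so it is regular.
A step by free players of a single level preserves regularity, however ties are broken.
Indeed, these players still have no blocker in use, and their new tasks go behind the current tasks of everybody else.
We claim that
\begin{equation}\label{eq:rule}
 \text{in a regular state, a player can improve iff she is free and unhappy.}
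\end{equation}

Let $p=(i,c)$, and let $t$ be either her current task or her other task after she has switched to it.
If $t$ is a blocker of a player $q$, then it comes after the current task of $q$, by regularity or because $t$ is last.
So $t$ does not receive the lock of $q$, and it receives a reward shared with $q$ iff $q$ plays $1$.
By regularity, $p$ currently receives her own lock.
If she is not free, switching puts her behind one of her blockers.
She then receives no lock at all, and her utility drops below $M$.
If she is free, nobody competes for her own lock and her own $2i$ rewards.
Her utility is then
\begin{align*}
 &M+\beta_{p,1}+h_{i,c-2^i} &&\text{for her $1$-task,}\\
 &M+\beta_{p,0}+2i\cdot 2^i+h_{i,c+2^i} &&\text{for her $0$-task.}
\end{align*}
The difference is $d_{i,c}$, which proves \eqref{eq:rule}.

\medskip\noindent\textbf{The improvement steps.}
Consider a regular state with profile $x^j$, where $j$ is even and $0\le j\le 2^n-2$.
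Every step below is made by free players of a single level, so \eqref{eq:rule} applies throughout.

By \eqref{eq:open}, level $0$ is open for $j$ only.
Above level $0$, therefore, only bits of counter $j$ can be free.
Those that round $j$ flipped are not unhappy, by \eqref{eq:want}.
The others lie above a bit that round $j$ set to $1$, so they are not free, by \eqref{eq:open}.
On level $0$, the only $1$ is in counter $j-1\equiv j+2$, while \eqref{eq:sign} gives $d_{0,j+1}=1$ and $d_{0,j}=d_{0,j+2}=-1$.
So exactly $(0,j+1)$ and $(0,j+2)$ can improve, and the state is not a NE.

Suppose now that $j+2<2^n$.
If only one of these two players switches, level $0$ contains no $1$ or two of them, so no higher player is free.
No $d$-value has changed, so the other one is the only player who can improve.
Thus both switch, together or in either order.
This completes round $j+1$ and the first flip of round $j+2$.

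Assume that round $j+2$ has been carried out below level $i\ge1$ and that its next flip is that of $(i,j+2)$.
By \eqref{eq:open}, the levels below $i$ are open for $j+2$ only.
Level $i$ is not open for $j+2$, since its latest flip was in another counter.
The free players are therefore $(0,j)$, $(0,j+1)$ and $(0,j+2),\ldots,(i,j+2)$.
Compared with $x^j$, the only changes above level $0$ are flips to $0$ in counter $j+2$.
Hence $d_{0,j}\le-1$ and $d_{0,j+1}\ge1$.
As $(0,j)$ plays $0$ and $(0,j+1)$ plays $1$, neither is unhappy.
Among the remaining free players, exactly $(i,j+2)$ is unhappy, by \eqref{eq:want}.
Her flip is therefore the one and only possible improvement step.

It follows that the players pass from $x^j$ to a regular state with profile $x^{j+2}$ without meeting a NE.
This takes at least two steps, one on level $0$ and one on level $1$.
From the initial state, they thus need at least $2^n-2$ steps to reach $x^{2^n-2}$, which is still not a NE.
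\end{proof}

\end{document}
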